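# Online distributed NE seeking with averaged delayed gradients: an exact condition on bounded delays for strongly monotone games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies a distributed Nash equilibrium (NE) seeking algorithm in which each player averages the delayed gradients arriving in a round and stays still when none arrives. For bounded delays and learning rates $\alpha_t=(t+2)^{-\delta}$, $0<\delta<1/2$, the delay sequences that the algorithm tolerates are determined exactly. Delays are called balanced if the players' shares of the arrival rounds, measured over windows of length proportional to $\alpha_t^{-2}$, have sublinear path variation. Under balanced delays, the algorithm converges in every time-invariant smooth strongly monotone game on compact convex sets. It also has sublinear dynamic regret in every online game of this kind whose NE and pseudo-gradient variations are $o(T^{1-2\delta})$ and $\mathcal O(T^{1-2\delta})$, respectively. Every unbalanced sequence destroys both guarantees. In particular, it prevents convergence from almost every initial decision in some fixed quadratic game in which only two players interact. Stationary random delays are almost surely balanced, whereas one sequence with values in $\{1,2\}$ is unbalanced for every $\delta$.

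**KEYWORDS**

noncooperative games; Nash equilibrium; online distributed algorithm; time-varying delays; parametric resonance

Online distributed NE seeking has been analyzed with one-step feedback [2-3] and with fixed multi-step delays [4-5]. Su et al. [1] recently considered delays that are unknown, heterogeneous and time-varying. In their algorithm, a player takes one step along the average of the gradients that have just arrived, and takes no step in a silent round. A player who receives gradients in pairs therefore moves half as fast as one who receives them singly. Thus the delays set the relative speeds of the players, an effect that is absent when old feedback is reused in silent rounds [6]. This raises a question: *for which delay sequences does the algorithm work in every strongly monotone game?*

The closest results concern asynchronous updates. Wang et al. [7] point out that strong monotonicity does not suffice for asynchronous play, and they prove convergence under bounded update gaps by restricting the game to be quasidominant. Constant ratios of learning rates are studied in Ref. [8]. In asynchronous stochastic approximation [9-10], the schedule is restricted instead, by assuming that ratios of step sizes accumulated over moving windows converge. These works give sufficient conditions and particular examples, but they do not identify the admissible schedules.

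In this paper, the question is answered for bounded delays and polynomial learning rates. The contributions are as follows.

1) A third path variation, that of the arrival shares, is introduced, and a regret bound involving it is proved for every bounded delay sequence. The shares need not be equal or convergent. For i.i.d. or periodic delays and game variations $\mathcal O(T^\theta)$, the learning rate recommended in Ref. [1] gives regret $\mathcal O(T^{(2+\theta)/3})$, which improves the order $T^{(5+\theta)/6}$ stated there.

2) Sublinear variation of the shares is proved to be necessary, with no periodicity or stationarity assumption on the delays. Consequently, the guarantees of Ref. [1] require an additional hypothesis, and the weakest one that gives no regret on the above class of games is identified.

The necessity proof borrows an idea from spectral theory. Without damping, staleness or constraints, two-player gradient play in continuous time is a canonical Hamiltonian system. Growth at real frequencies can then be detected at imaginary ones, as in Kotani's theory [11] and in the work of Bessonov and Denisov [12], whose Szegő condition involves quantities like the defects used below. Here this idea is carried over to a damped, delayed, distributed and projected recursion.

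**Notations:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the projection onto $X$ is $\mathcal P_X$, and $\mathrm i$ is the imaginary unit. The letters $C,c$ denote positive constants that may change from line to line.

## 1 Preliminaries

### 1.1 Graph theory

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a fixed directed graph $\mathcal G$ with weights $a_{ij}\ge0$. Here $a_{ij}>0$ means that player $i$ hears player $j\neq i$. The in-degree of player $i$ is $d_i^+=\sum_ja_{ij}$.

### 1.2 Problem formulation

In round $t\geq0$, player $i$ chooses $x_{i,t}\in\mathcal M_i$ and has cost $J_{i,t}(x_{i,t},x_{-i,t})$. Let $\nabla J_{i,t}$ be the gradient in its own decision, $F_t=\mathrm{col}(\nabla J_{1,t},\dots,\nabla J_{N,t})$ and $\mathcal M=\prod_i\mathcal M_i$. The gradients reaching player $i$ in round $t$ are indexed by
$$\mathcal T_{i,t}=\{l\ge0:\ l+\tau_{i,l}-1=t\}.$$
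Put $\chi_{i,t}=1$ if $\mathcal T_{i,t}\ne\emptyset$, and $\chi_{i,t}=0$ otherwise.

**Assumption 1:** The graph $\mathcal G$ is strongly connected, and $\tau_{i,l}\in\{1,\dots,\tau\}$ for some finite $\tau$.

**Assumption 2:** Each $\mathcal M_i$ is nonempty, compact and convex. Each $J_{i,t}$ is differentiable and is convex in $x_i$. On $\mathcal M$, each $F_t$ is $\mu$-strongly monotone, $L$-Lipschitz and bounded by $L_J$, with positive constants independent of $t$.

The NE $x_t^*$ is then the unique point of $\mathcal M$ with $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\mathcal M$.

**Definition 1:** The dynamic regret and the path variations are
$$R_{i,T}=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x^*_{-i,t})-J_{i,t}(x_t^*)\big),$$
$$\phi_T=\sum_{t=1}^T\|x^*_{t+1}-x^*_t\|,\qquad \vartheta_T=\sum_{t=1}^T\max_{x\in\mathcal M}\|F_{t+1}(x)-F_t(x)\|.$$

**Remark 1:** In Ref. [1], $\vartheta_T$ is evaluated along the trajectory. The larger quantity used here depends only on the game, and the counterexamples below apply to both definitions.

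## 2 Main results

Fix $0<\delta<1/2$, and put $\alpha_t=(t+2)^{-\delta}$, $\eta_t=\alpha_t^2$ and $s_t=\sum_{l<t}\eta_l$. Both $s_T$ and $T\eta_T$ are of order $T^{1-2\delta}$. The gains $k_1,k_2>0$ satisfy $k_1d_i^++k_2a_{ij}<1$ for all $i,j$, which follows from the gain condition of Ref. [1].

**Algorithm 1** (Ref. [1]). Start from $x_{i,0}\in\mathcal M_i$ and estimates $\hat x_{ij,0}\in\mathcal M_j$. Set $\hat x_{ii,t}=x_{i,t}$ and $\hat x_{i,t}=\mathrm{col}(\hat x_{i1,t},\dots,\hat x_{iN,t})$. In round $t$, player $i$ proceeds as follows.

1. If $\chi_{i,t}=0$, set $x_{i,t+1}=x_{i,t}$. Otherwise, set
$$g_{i,t}=\frac1{|\mathcal T_{i,t}|}\sum_{l\in\mathcal T_{i,t}}\nabla J_{i,l}(\hat x_{i,l}),\qquad x_{i,t+1}=(1-\alpha_t)x_{i,t}+\alpha_t\mathcal P_{\mathcal M_i}(x_{i,t}-\alpha_tg_{i,t}).$$
2. For $j\ne i$, set
$$\hat x_{ij,t+1}=\hat x_{ij,t}-k_1\sum_na_{in}(\hat x_{ij,t}-\hat x_{nj,t})-k_2a_{ij}(\hat x_{ij,t}-x_{j,t}).$$

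For $h>0$, define the windows $W_k=\{t:kh\le s_t<(k+1)h\}=[t_k,t_{k+1})$ and the *arrival shares* $p_k=(p_{1,k},\dots,p_{N,k})$ by
$$\lambda_{i,k}=\sum_{t\in W_k}\eta_t\chi_{i,t},\qquad \sigma_k=\sum_i\lambda_{i,k},\qquad p_{i,k}=\lambda_{i,k}/\sigma_k.$$
Any $\tau$ consecutive rounds contain an arrival for each player, so $\lambda_{i,k}\ge\tau^{-1}\sum_{t\in W_k}\eta_t-\eta_{t_k}$. Hence, for all large $k$,
$$\frac h{2\tau}\le\lambda_{i,k}\le\sum_{t\in W_k}\eta_t\le2h,\qquad p_{i,k}\ge\frac1{4\tau N}.\tag{1}$$
The finitely many undefined $p_k$ are assigned arbitrarily.

**Definition 2:** The delays are *balanced* if, for every $h>0$,
$$\sum_{k<n}\|p_{k+1}-p_k\|=o(n).$$

The following standard property of the estimator is used in both directions of the analysis.

**Lemma 1:** List the initial estimates of player $j$'s decision as $x_{j,-1},\dots,x_{j,1-N}$. Under Assumption 1, there are $C>0$ and $m\in(0,1)$ such that every $\hat x_{ij,n}$ with $n\in\mathcal T_{i,t}$ has the form
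$$\sum_{l=1-N}^tw_lx_{j,l},\qquad \sum_lw_l=1,\quad 0\le w_l\le Cm^{t-l},\tag{2}$$
with weights independent of the game.

**Proof:** For fixed $j$, the vector $y_t=(\hat x_{ij,t})_{i\ne j}$ satisfies $y_{t+1}=Py_t+bx_{j,t}$, where $P,b\ge0$ and $P\mathbf 1+b=\mathbf 1$. Every player is reachable from $j$, so the substochastic matrix $P$ has spectral radius below one. Unrolling the recursion and using $t-n<\tau$ gives Eq. (2). The case $i=j$ is immediate. $\square$

### 2.1 Regret bound

Let $B_T(h)$ be the number of $k$ with $(k+1)h\le s_T$ and $\|p_{k+1}-p_k\|>h^2$.

**Theorem 1:** Under Assumptions 1 and 2, there are $h_0,C,c>0$, depending only on $\tau,\mu,L,L_J,\operatorname{diam}\mathcal M$, the network and the gains, such that for every $0<h\le h_0$,
$$R_{i,T}\le C\alpha_T^{-2}\big(C_h+\phi_T+h\vartheta_T+B_T(h)\big).\tag{3}$$
If the game is time-invariant, then also
$$\|x_T-x^*\|^2\le C_h\exp\big(CB_T(h)-cs_T\big).\tag{4}$$
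The constant $C_h$ depends in addition on $h$ and $\delta$.

**Proof:** Let $h\leq1$. Discard finitely many windows, at a cost absorbed in $C_h$, so that Eq. (1) holds, windows contain more than $\tau$ rounds, and $\alpha_t\le h/8$. Fix a window $W_k=[u,u')$, and write
$$f=F_u(x_u^*),\quad e_t=x_t-x_u^*,\quad r_t=x_{t+1}-x_t,\quad v_{i,t}=g_{i,t}-f_i,$$
$$\psi_{i,t}=\langle f_i,e_{i,t}\rangle\ge0,\qquad E_{i,t}=\tfrac12\|e_{i,t}\|^2+h\psi_{i,t}.$$
Let $\rho_k=\sum_{t\in W_k}\|x^*_{t+1}-x^*_t\|$ and $\nu_k=\max_{u-\tau\le l\le u'}\max_{\mathcal M}\|F_l-F_u\|\le2L_J$.

*Step 1: One round.* Suppose $\chi_{i,t}=1$, and omit the indices. The projection inequality, tested at $x_{i,t}$ and at $x^*_{i,u}$, gives
$$\langle r+\eta g,r\rangle\le0,\qquad\langle r+\eta g,e+r/\alpha\rangle\le0.\tag{5}$$
Since $h/\eta\ge1/\alpha$, it follows that $\langle r+\eta g,e+hr/\eta\rangle\le0$. Moreover, $h|\langle v,r\rangle|\le h\|r\|^2/(4\eta)+h\eta\|v\|^2$ and $\|r\|^2/2\le h\|r\|^2/(4\eta)$. Therefore, in every round,
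$$E_{i,t+1}-E_{i,t}\le\eta_t\chi_{i,t}\big(-\psi_{i,t}-\langle v_{i,t},e_{i,t}\rangle+h\|v_{i,t}\|^2\big)-\frac{h\|r_{i,t}\|^2}{2\eta_t}.\tag{6}$$
The first inequality in Eq. (5) also gives
$$\psi_{i,t+1}-\psi_{i,t}\le\eta_t\chi_{i,t}\|v_{i,t}\|^2/4.\tag{7}$$

*Step 2: One window.* Put
$$D=\sum_{t\in W_k}\frac{\|r_t\|^2}{\eta_t},\qquad Q_t=m^t+\sum_{0\le l<t}m^{t-l}\|r_l\|^2,\qquad\bar v=F_u(x_u)-f.$$
By the Cauchy-Schwarz inequality, $\|x_t-x_u\|^2\le2hD$ for $u\le t\le u'$. Likewise, Lemma 1 gives $\|\hat x_{i,l}-x_t\|^2\le CQ_t$ for $l\in\mathcal T_{i,t}$. Thus, in arrival rounds,
$$\|v_{i,t}-\bar v_i\|^2\le C(hD+Q_t+\nu_k),\qquad\|\bar v\|\le L\|e_u\|.\tag{8}$$
For small $h_0$, Young's inequality yields
$$-\langle v_{i,t},e_{i,t}\rangle+h\|v_{i,t}\|^2\le-\langle\bar v_i,e_{i,u}\rangle+\frac{\mu}{2N}\|e_u\|^2+C(hD+Q_t+\nu_k).$$

In the spirit of Rosen's weighted norm [13], define $U_t=\sum_iE_{i,t}/p_{i,k}+Q_t$. The sum $\sum_{t\in W_k}\eta_t\chi_{i,t}/p_{i,k}$ equals $\sigma_k$ for every player. Hence the terms involving $\bar v$ add up to $-\sigma_k\langle\bar v,e_u\rangle\le-\mu\sigma_k\|e_u\|^2$. Also,
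$$Q_{u'}-Q_u\le-(1-m)\sum_{t\in W_k}Q_t+\eta_uD.$$
Sum Eq. (6) with weights $1/p_{i,k}$. For small $h_0$, the errors $Ch^2D$, $\eta_uD$ and $C\eta_u\sum_tQ_t$ are absorbed by the negative terms, and
$$U_{u'}+c\Delta\le U_u+Ch\nu_k,\tag{9}$$
where
$$\Delta=h\|e_u\|^2+hD+\sum_{t\in W_k}\Big(Q_t+\sum_i\eta_t\chi_{i,t}\psi_{i,t}\Big).$$

*Step 3: Quantities controlled by $\Delta$.* Clearly $Q_{u'}\le C\Delta$, and $h\|e_t\|^2\le C\Delta$ for $u\le t\le u'$. By Eqs. (7) and (8), $\psi_{i,u'}\le\psi_{i,t}+C(\Delta+h\nu_k)$ for $t\in W_k$. Summing with weights $\eta_t\chi_{i,t}$ gives $h\psi_{i,u'}\le C(\Delta+h\nu_k)$.

For any $t\in W_k$, the value $\psi_{i,t}$ equals either $\psi_{i,u'}$ or $\psi_{i,t'}$, where $t'\in W_k$ is an arrival round with $t\le t'<t+\tau$. Consequently,
$$S_k:=\sum_{t\in W_k}\eta_t\Big(\|e_t\|^2+\sum_i\psi_{i,t}\Big)$$
satisfies $hU_{u'}+S_k\le C(\Delta+h\nu_k)$. Combining this with Eq. (9) gives
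$$(1+ch)U_{u'}+cS_k\le U_u+Ch\nu_k.\tag{10}$$

*Step 4: Changing windows.* Denote by $U^k$ the value $U_u$ defined for $W_k$. Let $b_k=1$ if $\|p_{k+1}-p_k\|>h^2$, and $b_k=0$ otherwise. Passing to $W_{k+1}$ changes the reference NE by at most $\rho_k$, and changes $f$ by at most $\nu_k+L\rho_k$. By Eq. (1),
$$U^{k+1}\le(1+Ch^2+Cb_k)U_{u'}+C(\rho_k+h\nu_k).\tag{11}$$
Choose $h_0$ so that $Ch^2\le ch/2$. Since $U_{u'}\le C$, Eqs. (10) and (11) imply
$$U^{k+1}+cS_k\le U^k+C(b_k+\rho_k+h\nu_k).\tag{12}$$

By smoothness, the regret of player $i$ in round $t\in W_k$ lies between $0$ and $\psi_{i,t}+L\|e_t\|^2/2+C(\rho_k+\nu_k)$. Sum Eq. (12) over the windows completed by time $T$, and use $\sum_k\rho_k\le\phi_T$, $\sum_k\nu_k\le2\vartheta_T$ and $\eta_t\ge\eta_T$. The last incomplete window contributes at most $Ch/\eta_T$. This proves Eq. (3).

In a time-invariant game, Eqs. (10) and (11) give $U^{k+1}\le e^{Cb_k-ch}U^k$. Since $h\|e_t\|^2\le C\Delta\le CU^k$ on $W_k$, Eq. (4) follows. $\square$

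### 2.2 Instability under unbalanced delays

In this subsection, an unbalanced sequence satisfying Assumption 1 is fixed, together with an $h$ that violates Definition 2. Constants may depend on both.

For two players, labeled 1 and 2, group the windows satisfying Eq. (1) into consecutive pairs, called *cells*. If $(\lambda_{1,k},\lambda_{2,k})$ equals $(a,b)$ and $(a',b')$ on the two windows of a cell, the *defect* of the cell is
$$d=\sqrt{(a+a')(b+b')}-\sqrt{ab}-\sqrt{a'b'}\in[0,4h].$$
A *block* is a union of consecutive cells. *Epoch* $j$ consists of the cells numbered $2^j,\dots,2^{j+1}-1$.

**Lemma 2:** The two players, the pairing, constants $\varepsilon,\beta>0$ and an infinite set $\mathcal J$ can be chosen as follows. Call a block of $\ell$ cells *active* if its total defect is at least $\varepsilon\ell$. Then, for large $j\in\mathcal J$:

1) The block from any fixed cell to the end of epoch $j$ is active.

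2) If the cells are cut into consecutive blocks of $\ell=o(2^j)$ cells, epoch $j$ contains at least $\beta2^j/\ell$ active blocks.

**Proof:** By Eq. (1), $p_k$ is a Lipschitz function of the ratios $\lambda_{i,k}/\lambda_{j,k}$. Hence, for some two players and some parity of $k$, the absolute increments of their ratio have positive upper mean. So do their squares. The identity
$$(a+a')(b+b')-\big(\sqrt{ab}+\sqrt{a'b'}\big)^2=\big(\sqrt{ab'}-\sqrt{a'b}\big)^2$$
gives $d\ge c(a/b-a'/b')^2$. Thus, for some $\varepsilon>0$, infinitely many epochs have total defect at least $4\varepsilon2^j$. This gives 1). If such an epoch contains $n$ active blocks, then $4\varepsilon2^j\le4h\ell n+\varepsilon2^j+8h\ell$. This gives 2) with $\beta=\varepsilon/(2h)$. $\square$

Consider the test games with $\mathcal M_i=[-1,1]$ and
$$J_1=-J_2=\frac\mu2(x_1^2-x_2^2)+\omega x_1x_2,\qquad J_i=\frac\mu2x_i^2\quad(i\ge3).\tag{13}$$
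For $\mu>0$ and real $\omega$, they satisfy Assumption 2 and have NE $0$. From now on, $x_t=(x_{1,t},x_{2,t})$. The regrets of players 1 and 2 in round $t$ sum to $\mu\|x_t\|^2/2$.

While the projection is inactive, that is, returns its argument, Algorithm 1 reads
$$x_{t+1}=x_t-\eta_t(\Lambda x)_t,\qquad(\Lambda x)_t=\begin{pmatrix}\chi_{1,t}(\mu\bar x_{11,t}+\omega\bar x_{12,t})\\ \chi_{2,t}(\mu\bar x_{22,t}-\omega\bar x_{21,t})\end{pmatrix},\tag{14}$$
where each $\bar x_{ij,t}$ has the form (2). This linear recursion also makes sense for complex $\mu,\omega$.

**Lemma 3:** There are $\gamma,\Omega,c_0,\ell_0,u_0>0$ with the following property. Let $[u,u')$ be an active block of $\ell\ge\ell_0$ cells with $u\ge u_0$. Let $u-\tau<u_*\le u$, and let $\xi\in\mathbb R^2$ be a unit vector. Denote by $X(\mu,\omega)$ the value at $u'$ of the solution of Eq. (14) with $x_{u_*}=\xi$ and zero earlier history. Then:

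1) $\max_{\omega\in[-\Omega,\Omega]}\|X(0,\omega)\|\ge e^{3\gamma\ell}$.

2) $\|X(\mu,\omega)\|\ge e^{\gamma\ell}$ on a subset of $\mathcal K=[0,1]\times[-\Omega,\Omega]$ of relative measure at least $c_0$.

**Proof:** The map $X$ is polynomial. Put $H=1+\sum_k\sqrt{\lambda_{1,k}\lambda_{2,k}}\le C\ell$, where the sum is over the windows of the block.

*Step 1: An upper bound from windows.* Let $\chi_i(s)=\chi_{i,t}$ on $[s_t,s_{t+1})$, and let $Y$ solve
$$Y_1'=|\mu|Y_1+|\omega|\chi_1Y_2,\qquad Y_2'=|\mu|Y_2+|\omega|\chi_2Y_1,\qquad Y(s_{u_*})=(1,1).$$
Both components are nondecreasing. By induction, $|x_{i,l}|\le Y_i(s_t)$ for $l\le t$.

On a window with $(\lambda_{1,k},\lambda_{2,k})=(a,b)$,
$$\frac{\mathrm d}{\mathrm ds}\log\Big(\frac{Y_1^2}a+\frac{Y_2^2}b\Big)\le2|\mu|+|\omega|\sqrt{ab}\Big(\frac{\chi_1}a+\frac{\chi_2}b\Big).$$
By Eq. (1), $\|Y\|$ grows on this window by a factor of at most $2\sqrt\tau\exp(2h|\mu|+|\omega|\sqrt{ab})$. For large $u_0$, $s_u-s_{u_*}\le1$. Hence, for all complex parameters,
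$$\log\|X(\mu,\omega)\|\le H|\omega|+C(1+|\mu|)\ell.\tag{15}$$

*Step 2: A lower bound from cells.* Take $\mu=0$ and $\omega=\mathrm iy$ with $y=\varepsilon/(32h^2)$. The real and imaginary parts of $(x_1,x_2/\mathrm i)$ solve
$$Z_{1,t+1}=Z_{1,t}+y\eta_t\chi_{1,t}\bar Z_{12,t},\qquad Z_{2,t+1}=Z_{2,t}+y\eta_t\chi_{2,t}\bar Z_{21,t},$$
starting from $(\xi_1,0)$ and $(0,-\xi_2)$. Choose the part with the larger initial norm, and change its sign if needed. It is then nonnegative and nondecreasing.

Consider a cell starting at round $n$, and let $a,b$ now be its totals of $\eta_t\chi_{1,t}$ and $\eta_t\chi_{2,t}$. By Eq. (2), $\bar Z_{ij,t}\ge(1-Cm^{t-n})Z_{j,n}$. Put $\zeta=\varepsilon/(16h)$. For large $u_0$, the components at the end of the cell are therefore at least
$$Z_{1,n}+(1-\zeta)yaZ_{2,n}\quad\text{and}\quad Z_{2,n}+(1-\zeta)ybZ_{1,n}.$$
After the first cell, both are at least $c$. In each later cell, the Cauchy-Schwarz inequality shows that $\log\sqrt{Z_1Z_2}$ increases by at least
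$$\log\big(1+(1-\zeta)y\sqrt{ab}\big)\ge y\sqrt{ab}-4h\zeta y-8h^2y^2=y\sqrt{ab}-\varepsilon y/2.$$
The sum of $\sqrt{ab}$ over the cells is at least $H-1+\varepsilon\ell$. With $\gamma=\varepsilon y/10$ and $\ell_0$ large,
$$\log\|X(0,\mathrm iy)\|\ge Hy+4\gamma\ell.\tag{16}$$

*Step 3: Passing to real $\omega$.* The function $\Xi(\omega)=\log\|X(0,\omega)\|-H\operatorname{Im}\omega$ is subharmonic. By Eq. (15), it is at most $C\ell$ on the positive imaginary axis, and at most $C(1+|\omega|)\ell$ in the upper half-plane. Suppose that $\Xi\le3\gamma\ell$ on $[-\Omega,\Omega]$, where $\Omega>\max\{1,y^2\}$.

On the upper unit half-disc, $\Psi(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and $\Psi(z)\le2|z|$. The maximum principle on the two upper quarter-discs of radius $\Omega$ gives
$$\Xi(\omega)\le C\ell+C\Omega\ell\,\Psi(\pm\omega^2/\Omega^2)\le C\ell\big(1+2|\omega|^2/\Omega\big),$$
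with $C$ independent of $\Omega$. A second application, on the half-disc of radius $\sqrt\Omega$, gives
$$\Xi(\mathrm iy)\le3\gamma\ell+6C\ell y/\sqrt\Omega.$$
For a large fixed $\Omega$, this contradicts Eq. (16). Thus 1) holds.

*Step 4: Passing to positive $\mu$.* For $(\mu,\omega)\in\mathcal K$ and $|z|\le2$, Eq. (15) gives $\|X(z\mu,z\omega)\|\le e^{C\ell}$. By Cauchy's estimates, a Taylor polynomial of some degree $n\le C\ell$ approximates $X$ within $1$ on $\mathcal K$. By 1), one of its components $P$ satisfies $\max_{\mathcal K}|P|\ge e^{3\gamma\ell}/2-1$.

The Remez inequality of Brudnyi and Ganzburg [14] states the following. If $P$ is a real polynomial of degree at most $n$, and $E$ has relative measure $1-\kappa>0$ in a planar convex body $\mathcal K$, then
$$\max_{\mathcal K}|P|\le\mathsf T_n\Big(\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\Big)\sup_E|P|,$$
where $\mathsf T_n$ is the Chebyshev polynomial. Since $\mathsf T_n(1+z)\le e^{n\sqrt{2z}}$ for $z\geq0$, this factor is at most $e^{\gamma\ell}$ whenever $\kappa<c_0$, for a small fixed $c_0$.

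If 2) failed, the choice $E=\{\|X\|<e^{\gamma\ell}\}\cap\mathcal K$ would give $e^{3\gamma\ell}/2-1\le e^{\gamma\ell}(e^{\gamma\ell}+1)$. This is false for large $\ell_0$. $\square$

Using the above lemmas, three forms of failure are obtained.

**Theorem 2:** Under Assumption 1, suppose that the delays are not balanced. After relabeling the players, the following statements hold.

1) There is a set of $(\mu,\omega)$ of positive measure, with $\mu>0$, for which the time-invariant game (13) satisfies
$$\limsup_{t\to\infty}\max\{|x_{1,t}|,|x_{2,t}|\}=1$$
for any fixed initial estimates and almost every initial decision.

2) For every initialization in $[-1,1]$, there is an online game satisfying Assumption 2, with $\phi_T$ and $\vartheta_T$ bounded, such that $R_{1,T}+R_{2,T}\ge cT/\log T$ for infinitely many $T$.

3) There are an initialization and an online game satisfying Assumption 2, with $\phi_T=0$ and $\vartheta_T=\mathcal O(T^{1-2\delta})$, such that $R_{1,T}+R_{2,T}\ge cT$ for infinitely many $T$.

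**Proof of 1):** Fix a late cell starting at $u$. Apply Lemma 3, with $u_*=u$ and $\xi=(1,0)$, to the blocks in Lemma 2.1). The parameters belonging to infinitely many of the resulting sets form a set $G\subset\mathcal K$ of relative measure at least $c_0$. For these parameters, Eq. (14) has an unbounded solution.

For $n\ge u$, let $\mathcal E_n$ be the space of histories $(x_l)_{1-N\le l\le n}$ whose continuation by Eq. (14) is bounded. It is a proper subspace for parameters in $G$. It remains to show that the projection almost never sends a trajectory into $\mathcal E_n$.

Fix a complex ball containing $\mathcal K$. Given $(x_l)_{l<n}$, consider the Lyapunov-Perron equation
$$x_t=\sum_{l\ge t}\eta_l(\Lambda x)_l,\qquad t\ge n.$$
By Eq. (2), its right side has Lipschitz constant at most $C\eta_n$ in the norm $\sup_{t\ge n}m^{-(t-n)/2}\|x_t\|$, uniformly over parameters in the ball. For large $n$, there is therefore a unique solution of finite norm. It solves Eq. (14) and tends to zero.

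Write its value at $n$ as $\Gamma\,(x_l)_{l<n}$. The linear map $\Gamma$ is holomorphic in $(\mu,\omega)$ and vanishes at $(0,0)$. The linear map
$$\Pi:(x_l)_{l\le n}\mapsto x_n-\Gamma\,(x_l)_{l<n}$$
thus satisfies $\ker\Pi\subset\mathcal E_n$.

A *pattern* $\pi$ records, for each arrival round before $n$ of players 1 and 2, whether the projection returns its argument, clips to $1$, or clips to $-1$. For a fixed pattern, the history is an affine function of $x_0$. Its linear part $A_\pi$ is polynomial in $(\mu,\omega)$ and does not depend on the initial estimates.

At $(\mu,\omega)=(0,0)$, the matrix $\Pi A_\pi$ is diagonal, and its diagonal entries are products of factors $1$ and $1-\alpha_t$. Thus $\det(\Pi A_\pi)$ is a nonzero holomorphic function, and its real zeros form a null set. Remove from $G$ the line $\mu=0$ and these null sets, for all large $n$ and all $\pi$.

For the remaining parameters, the range of $A_\pi$ and $\ker\Pi$ together span all histories. So the range of $A_\pi$ is not contained in $\mathcal E_n$. The initial decisions with pattern $\pi$ and history in $\mathcal E_n$ therefore lie in a proper affine subspace.

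A trajectory on which the projection is eventually inactive is bounded, so its history lies in $\mathcal E_n$ for some large $n$. There are only countably many pairs $(n,\pi)$. Hence, for almost every $x_0$, clipping occurs infinitely often. In a clipping round, $|x_{i,t}|\ge1-C\alpha_t$, which proves 1).

**Proof of 2):** Cut each large epoch $j\in\mathcal J$ into blocks of $\ell_j=\lceil Kj\rceil$ cells. Since $\eta_t\ge2^{-Cj}$ up to the end of this epoch, $K$ can be fixed so that
$$\eta_t4^{-j}e^{\gamma\ell_j}/\tau>2\tag{17}$$
for all such $t$. For each active block $[u,u')$, apply Lemma 3 with $\xi=(1,0)$, where $u_*-1$ is the last arrival round of player 1 before $u$. Call the block *amplifying* for $(\mu,\omega)$ if $\|X(\mu,\omega)\|\ge e^{\gamma\ell_j}$.

The fraction of active blocks in epoch $j$ that are amplifying has mean at least $c_0$ over $\mathcal K$. It is therefore at least $c_0/2$ on a set of relative measure at least $c_0/2$. Hence some $(\mu,\omega)$ with $\mu>0$ has at least $c2^j/j$ amplifying blocks in infinitely many epochs. Fix this game (13), and treat those blocks in chronological order.

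For each block, select $l\in\mathcal T_{1,u_*-1}$, and either leave $J_{1,l}$ unchanged or add $4^{-j}x_1$ to it. Suppose that both choices keep $\|x_t\|\le1/2$ throughout the block. Since $\|x_{t+1}-x_t\|\le C\eta_t$, both runs then have norm at most $2/3$, and an inactive projection, from $u_*-1$ to $u'$. Their difference solves Eq. (14) from an impulse at $u_*$ of size at least $\eta_{u_*-1}4^{-j}/\tau$. By Eq. (17), its norm at $u'$ exceeds $2$, which is a contradiction.

Make a choice for which $\|x_t\|>1/2$ somewhere in the block. Later choices affect only its last $\tau$ rounds, and only by $o(1)$. By the bound on the steps, the block contributes at least $c$ to $\sum_t\eta_t\|x_t\|^2$.

Let $T$ be the end of the epoch. Then $\eta_t\le C\eta_T$ on the epoch, $2^j$ is of order $T\eta_T$, and $j$ is of order $\log T$. Thus $\sum_{t\le T}\|x_t\|^2\ge cT/\log T$. Only $\mathcal O(T^{1-2\delta})$ rounds are perturbed, so the regret bound follows. Finally, $\phi_T+\vartheta_T\le C\mu^{-1}\sum_j2^j4^{-j}<\infty$.

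**Proof of 3):** Start from $x_0=(1/2,0)$ with zero estimates. Fix $\ell\ge\ell_0$ with $e^{3\gamma\ell}\ge e+1$. From a late round $u_1$ on, cut the cells into blocks of $\ell$ cells.

Use the game (13) with a small fixed $\mu>0$ and a coefficient $\omega$ that is constant on each block. Take $\omega=0$ before $u_1$ and on inactive blocks. On an active block $[u,u')$, take a maximizer in Lemma 3.1) for $u_*=u$ and $\xi=x_u/\|x_u\|$. The algorithm is deterministic, so this defines a fixed sequence of games. It has $\phi_T=0$ and $\vartheta_T=\mathcal O(s_T)$.

If $\mu$ is small and $u_1$ is large, then
$$\|x_l\|\le m^{(l-t)/2}\|x_t\|\quad\text{for all }l\le t.\tag{18}$$
Indeed, suppose that Eq. (18) holds at $t$. By Eq. (2) and nonexpansiveness of the projection, $\|x_{t+1}-x_t\|$ is at most $C\mu\|x_t\|$ before $u_1$, and at most $C\eta_t\|x_t\|$ afterward. Hence $\|x_{t+1}\|\ge\sqrt m\|x_t\|$, which continues the induction. In particular, $x_t\ne0$.

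The same estimate shows that $\|x_t\|/\|x_u\|\in[1/M,M]$ for $u\le t\le u'$ on every block, with $M$ independent of $\mu$ and $u_1$. Call a block *small* if $\|x_u\|\le1/(2M)$, and *large* otherwise. The projection is inactive on a small block.

On such a block, compare $x_t$ with the solution $\tilde x_t$ of Eq. (14) with parameters $(0,\omega)$, initial value $x_u$ and zero earlier history. Their difference is driven by the terms containing $\mu$, by the history before $u$, and by gradients generated before $u$. By Eqs. (2) and (18), these inputs have norm at most $CM\eta_t(\mu+m^{t-u})\|x_u\|$. Gronwall's inequality gives
$$\|x_{u'}-\tilde x_{u'}\|\le C_\ell(\mu+\eta_u)\|x_u\|.$$
Choose $\mu$ small and $u_1$ large. Then $\log\|x_t\|$ increases by at least $1$ across a small active block, and decreases by at most $\beta/4$ across a small inactive one. Across a large block, it decreases by at most $\log M$.

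Let $n$ blocks be completed by the end of an epoch $j\in\mathcal J$, and let $n'$ of them be large. By Lemma 2, at least $\beta n/2$ are active. Since $\|x_t\|\le\sqrt2$,
$$\beta n/2-n'-\beta n/4-n'\log M\le C.$$
Thus $n'\ge cn$ for large $j$. On a large block, $\|x_t\|\ge1/(2M^2)$. Therefore $\sum_{t\le T}\eta_t\|x_t\|^2\ge cs_T$ infinitely often. By summation by parts, this excludes $\sum_{t\le T}\|x_t\|^2=o(T)$, which proves 3). $\square$

### 2.3 The exact condition

Based on Theorems 1 and 2, the admissible delays are characterized as follows.

**Theorem 3:** Under Assumption 1, with $\alpha_t=(t+2)^{-\delta}$ and $0<\delta<1/2$, the following statements about Algorithm 1 are equivalent.

1) The delays are balanced.

2) In every time-invariant game satisfying Assumption 2, the decisions converge to the NE from every initialization.

3) In every online game satisfying Assumption 2 with $\phi_T=o(T^{1-2\delta})$ and $\vartheta_T=\mathcal O(T^{1-2\delta})$, every player has $R_{i,T}=o(T)$ from every initialization.

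**Proof:** Balance implies $B_T(h)=o(s_T)$ for every $h$. Then Eq. (4) gives 2). By Eq. (3),
$$\limsup_{T\to\infty}\frac{R_{i,T}}T\le Ch\limsup_{T\to\infty}\frac{\vartheta_T}{T\eta_T}$$
for every $h\le h_0$. Letting $h\to0$ gives 3). If the delays are unbalanced, Theorem 2 contradicts both 2) and 3). $\square$

**Remark 2:** For the game in Theorem 2.3), the bound in Theorem 1 of Ref. [1] is $o(T)$. For the game in Theorem 2.2) with $\delta=1/3$, Theorem 2 of Ref. [1] asserts regret $\mathcal O(T^{5/6})$. Since unbalanced sequences exist (Example 3), neither statement holds for all bounded delays. Inequality (13) of that paper applies strong monotonicity to all $N$ players in each round, although only the players with an arrival move.

## 3 Examples

The examples in this section are analytical, and all of them satisfy Assumption 1.

**Example 1 (stationary delays):** Suppose that each player's delays form a stationary process, with arbitrary dependence across time and players. Then the delays are almost surely balanced.

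Let $\bar\chi_i\ge1/\tau$ be the almost sure time average of $\chi_{i,t}$, and put $G_{n,t}=|n^{-1}\sum_{l<n}\chi_{i,t+l}-\bar\chi_i|$. Since $\eta_t$ decreases,
$$|\lambda_{i,k}-h\bar\chi_i|\le\sum_{t\in W_k}\eta_tG_{n,t}+Cn\eta_{t_k}.$$
By Birkhoff's theorem and summation by parts, $s_T^{-1}\sum_{t<T}\eta_tG_{n,t}$ converges to the conditional expectation of $G_{n,\tau}$ given the invariant $\sigma$-field. By dominated convergence, this limit tends to zero almost surely as $n\to\infty$. Hence, for every $h$, the Cesàro means of $\|p_k-\bar\chi/\sum_i\bar\chi_i\|$ tend to zero, which implies balance.

**Example 2 (i.i.d. or periodic delays):** If each player's delays are i.i.d., then the $\chi_{i,t}$ with $t\geq\tau$ in one residue class modulo $\tau$ are independent. Hoeffding's inequality bounds the probability of any fixed deviation of $\lambda_{i,k}$ from its mean by $2\tau\exp(-c/\eta_{t_k})$, which is summable in $k$. Thus $p_k$ converges almost surely. It also converges for periodic delays.

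In both cases $B_T(h_0)$ is bounded. If $\phi_T,\vartheta_T=\mathcal O(T^\theta)$ with $0\le\theta<1$, Theorem 1 gives $R_{i,T}=\mathcal O(T^{\theta+2\delta})$, almost surely in the random case. The choice $\delta=(1-\theta)/3$ gives $\mathcal O(T^{(2+\theta)/3})$.

**Example 3 (one sequence that defeats every $\delta$):** Let all players except player 1 have delay $1$. Player 1 alternates between two kinds of phases. In a fast phase, its delay is $1$. In a slow phase, its delay is $2$ in even rounds and $1$ in odd rounds, so its gradients arrive in pairs.

Let $b_n$ be the fractional part of $1+\frac12+\dots+\frac1n$. On the rounds $[2^n,2^{n+1})$, use phases of length $2^{1+\lfloor nb_n\rfloor}$.

For any $0<\delta<1/2$, there are infinitely many $n$ with $|b_n-2\delta|\le1/n$. For such $n$, the sum of $\eta_t$ over each phase lies in $[1/6,4]$. With $h=1/20$ and $n$ large, every phase contains a complete window. On that window, $p_{1,k}$ is $1/N$ if the phase is fast and $1/(2N-1)+o(1)$ if it is slow. The range contains at least $cs_{2^{n+1}}$ phases. Hence this sequence is unbalanced for every $\delta\in(0,1/2)$, and Theorem 2 applies to it.

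## 4 Conclusions

For bounded delays and polynomial learning rates, this paper determined the delay sequences under which NE seeking with averaged delayed gradients succeeds in all time-invariant or slowly varying strongly monotone games. The condition is sublinear path variation of the arrival shares. The bound on the delays affects only the constants, whereas any persistent fluctuation of the shares on the time scale $\alpha_t^{-2}$ destabilizes a fixed quadratic game. That game depends on the delays and may be ill-conditioned. One question is left open: whether every unbalanced sequence causes linear regret, in addition to nonconvergence, in some time-invariant game.
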